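# Linear conditions under which fully copositive $Q_0$-matrices are positive semidefinite

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murthy and Parthasarathy [Mathematical Programming 82 (1998) 401–411] proved that a fully copositive $Q_0$-matrix is positive semidefinite if it is bisymmetric or of order two. Their conjecture that no extra hypothesis is needed is known to be false. Bisymmetry imposes $\binom n2$ linear equations on a matrix of order $n$, and we show that this number can hardly be reduced. Any system of fewer than $\binom{n-1}2$ linear equations that has a positive definite solution also has a solution which is a fully copositive $P$-matrix and is not positive semidefinite. On the other hand, $\lfloor (n-1)^2/2\rfloor$ suitable equations suffice. This number is the exact minimum among systems with a positive definite solution that involve only the off-diagonal entries, or only the symmetric part. We also characterize the subspaces on which the quadratic form of a fully copositive $Q_0$-matrix can be negative definite. In particular, for $n\ge3$ the form can have $n-2$ negative eigenvalues, and no more.

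*Keywords:* Linear complementarity problem; Fully copositive matrices; Bisymmetry; Inertia

## 1. Introduction

The linear complementarity problem (LCP) with data $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for a vector $z$ satisfying

$$z\ge0,\qquad Az+q\ge0,\qquad z^{\mathrm t}(Az+q)=0. \tag{1}$$

One writes $A\in Q_0$ if (1) is solvable for every $q$ for which its inequalities are consistent (see [1]). Positive semidefinite (PSD) matrices, symmetric or not, have this property. They also belong to the class $C_0^f$ of fully copositive matrices, which goes back to [2].

Murthy and Parthasarathy [3] proved that $C_0^f\cap Q_0\subseteq P_0$, an inclusion that a recent preprint [4] extends to fully semimonotone matrices. They conjectured that every member of $C_0^f\cap Q_0$ is PSD, and verified this for bisymmetric matrices and for matrices of order two. Mohan, Neogy and Das [5] gave a counterexample to the conjecture. Li [6] later established further special cases, among them matrices of rank one. We ask how far the two positive results of [3] can be extended, and how indefinite a counterexample can be. We know of no earlier bounds of the kind obtained here.

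Section 3 shows that a subspace carries a negative definite form coming from $C_0^f\cap Q_0$ unless copositivity or the theorem for order two forbids it. Consequently, for $n\ge 3$, all but two of the eigenvalues of $A+A^{\mathrm t}$ can be negative.

In Section 4 we replace bisymmetry by an arbitrary system of linear equations, homogeneous or not, that has a positive definite solution. Our main result is that the conjecture fails on the solution set unless there are at least $\binom{n-1}2$ equations. Bisymmetry uses only $n-1$ more. A common extension of the two results of [3] uses

$$\binom n2-\left\lfloor \frac n2\right\rfloor=\left\lfloor\frac{(n-1)^2}{2}\right\rfloor$$

equations. We prove that this is optimal for equations in the off-diagonal entries of $A$, and also for equations in the entries of $A+A^{\mathrm t}$. For arbitrary equations our upper and lower bounds differ by $\lfloor (n-1)/2\rfloor$.

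## 2. Notation and background

Write $\bar n=\{1,\dots,n\}$, and let $\bar\alpha=\bar n\setminus\alpha$. Subscripts $\alpha,\beta,\dots$ select subvectors and submatrices. The unit vectors are $e_1,\dots,e_n$, and $e$ is their sum. The symmetric part of $A$ is $(A+A^{\mathrm t})/2$, and $\nu(A)$ is its number of negative eigenvalues. We call $A$ PSD or positive definite when its symmetric part is so. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is PSD.

If $A_{\alpha\alpha}$ is nonsingular or $\alpha=\emptyset$, the principal pivotal transform (PPT) $\wp_\alpha(A)$ is the matrix that sends $(y_\alpha,x_{\bar\alpha})$ to $(x_\alpha,y_{\bar\alpha})$ whenever $y=Ax$. Membership in $C_0^f$ means that every PPT $M$ of $A$ is copositive, that is, $z^{\mathrm t}Mz\ge0$ for all $z\ge0$. Bisymmetry with respect to $\alpha$ means that $a_{ij}=-a_{ji}$ when exactly one of $i,j$ lies in $\alpha$, and $a_{ij}=a_{ji}$ otherwise.

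The classes $P$ and $P_0$ consist of the matrices with positive and with nonnegative principal minors. We use the inclusion $P\subseteq Q_0$ (see [1]). We also use the theorem of Fiedler and Pták [7] that $A\in P$ if, and only if, every $x\ne0$ has an index $i$ with $x_i(Ax)_i>0$.

**Theorem 2.1** (Murthy and Parthasarathy [3]). *Suppose $A\in C_0^f\cap Q_0$. Then $A\in P_0$, every principal submatrix of a PPT of $A$ is in $C_0^f\cap Q_0$, and every such submatrix of order at most two is PSD.*

This combines Theorems 3.3, 4.5 and 4.9 of [3] with the standard facts that $C_0^f$ and $Q_0$ are invariant under PPTs and that $C_0^f$ is inherited by principal submatrices.

To recognize fully copositive matrices we use the closed cone

$$W(A)=\{x\in\mathbb R^n:\ \max(x_i,(Ax)_i)\ge0\ \text{ for all } i\in\bar n\}.$$

Note that $W(\lambda A)=W(A)$ for $\lambda>0$. Also, if $A_k\to A$, $x^k\to x$ and $x^k\in W(A_k)$, then $x\in W(A)$.

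**Lemma 2.2.** *Suppose $B$ is PSD, $V=\ker(B+B^{\mathrm t})$ and $V\cap W(B)=\{0\}$. Then all matrices sufficiently close to $B$ are in $C_0^f\cap P$.*

**Proof.** If $x\notin V$, then $x^{\mathrm t}Bx>0$. If $0\ne x\in V$, then $x_i$ and $(Bx)_i$ are both negative for some $i$. In either case some product $x_i(Bx)_i$ is positive, so $B$ lies in the open set $P$.

For $A$ near $B$ we have $x^{\mathrm t}Ax\ge0$ on $W(A)$. Otherwise compactness would give a unit vector $x\in W(B)$ with $x^{\mathrm t}Bx\le0$, and such a vector lies in $V$. Now let $M=\wp_\alpha(A)$ and $z\ge0$. Write $z=(y_\alpha,x_{\bar\alpha})$ with $y=Ax$. Then $x\in W(A)$, and so $z^{\mathrm t}Mz=x^{\mathrm t}Ax\ge0$. □

**Definition 2.3.** An affine subspace $\mathcal A$ of $\mathbb R^{n\times n}$ is *admissible* if it contains a positive definite matrix and every member of $\mathcal A\cap C_0^f\cap Q_0$ is PSD.

The first requirement excludes degenerate hypotheses. For instance, by Theorem 2.1 the single equation $\operatorname{tr}A=0$ forces a matrix in $C_0^f\cap Q_0$ to be skew-symmetric.

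Whenever $\mathcal A$ contains a positive definite matrix $A_0$, we write $\mathcal A=A_0+\mathcal L$ with $\mathcal L$ a linear space. We denote by $S_0$ the symmetric part of $A_0$, by $\mathcal T$ the space of symmetric parts of members of $\mathcal L$, and by $\mathcal K$ the space of skew-symmetric members of $\mathcal L$. Thus

$$\dim\mathcal A=\dim\mathcal T+\dim\mathcal K. \tag{2}$$

**Lemma 2.4.** *With this notation, suppose $S\in S_0+\mathcal T$ is PSD with kernel $V\neq\{0\}$, and $V\cap W(K)=\{0\}$ for some $K\in\mathcal K$. Then $\mathcal A$ contains a matrix in $C_0^f\cap P$ whose quadratic form is negative definite on $V$.*

**Proof.** Choose $B_0\in\mathcal A$ with symmetric part $S$, and put $B=B_0+\lambda K\in\mathcal A$. Since $W(B)=W(K+B_0/\lambda)$, compactness gives $V\cap W(B)=\{0\}$ for large $\lambda>0$. By Lemma 2.2, the member $A=B+\varepsilon(B-A_0)$ of $\mathcal A$ is in $C_0^f\cap P$ for small $\varepsilon>0$. On $V$ we have $x^{\mathrm t}Ax=-\varepsilon x^{\mathrm t}A_0x$. □

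## 3. Spectral aspects

We now construct the skew-symmetric matrices that Lemma 2.4 requires. The use of a triangular system with widely separated scales was suggested by the cubes of Klee and Minty [8].

Let $\Sigma$ be the matrix of partial sums, $(\Sigma x)_i=x_1+\dots+x_i$. Let $\mathcal C$ be the set of lower triangular matrices whose diagonal entries are positive and whose entries below the diagonal are negative.

**Lemma 3.1.** *Suppose $C\in\mathcal C$. Then $e^{\mathrm t}x>0$ for every nonzero $x\in W(C\Sigma)$.*

**Proof.** Put $s=\Sigma x$, and let $k$ be the first index with $x_k\ne0$. Then $(Cs)_k=c_{kk}x_k$, so $s_k=x_k>0$. Suppose $i>k$ and $s_k,\dots,s_{i-1}$ are positive. If $x_i\ge0$, then $s_i\ge s_{i-1}>0$. Otherwise $(Cs)_i\ge0$, which gives

$$c_{ii}s_i\ge\sum_{j=k}^{i-1}|c_{ij}|s_j>0.$$

By induction, $s_n>0$. □

For $n\ge3$ and a vector $h$ with $h_1<\dots<h_n$, put

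$$U_h=\{x\in\mathbb R^n:\ e^{\mathrm t}x=h^{\mathrm t}x=0\}.$$

This section needs only the case $R=I$ of the next lemma. The linear dependence on $R$ is what will allow us to count equations in Section 4.

**Lemma 3.2.** *Let $\mathcal R$ be a bounded subset of $\mathbb R^{n\times n}$. There is a linear map $\Phi$ from $\mathbb R^{n\times n}$ to the skew-symmetric matrices such that*

$$R\in\mathcal R,\quad 0\ne x\in U_h,\quad Rx=x\quad\Longrightarrow\quad x\notin W(\Phi(R)).$$

**Proof.** Choose numbers $\tau_j$ with $h_1<\tau_1<h_2<\dots<h_n<\tau_n$. For $0<\varepsilon<1$, define $G\in\mathcal C$ by

$$g_{ij}=\varepsilon^j(\tau_j-h_i)\qquad(i\ge j).$$

If $x\in U_h$, then $\sum_{i=1}^n(\tau_j-h_i)x_i=0$ for each $j$. Hence, for every $R$,

$$x^{\mathrm t}G\Sigma Rx=-\sum_{j=1}^n\sum_{i<j}\sum_{l=1}^n\varepsilon^j(\tau_j-h_i)(\Sigma R)_{jl}\,x_ix_l\qquad(x\in U_h). \tag{3}$$

Regard the right side as a quadratic form on all of $\mathbb R^n$, and let $F(R)$ be the unique lower triangular matrix representing it. Then $F(R)$ is linear in $R$.

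A term in $x_ix_l$ contributes to column $k=\min(i,l)$ of $F(R)$, and it carries a factor $\varepsilon^j$ with $j>i\ge k$. Thus column $k$ of $F(R)$ is $O(\varepsilon^{k+1})$, uniformly for $R\in\mathcal R$. The same is true of the lower triangular matrix $F(R)\Sigma^{-1}$, because its $k$th column is column $k$ of $F(R)$ minus column $k+1$ (taken as zero when $k=n$).

On and below the diagonal, the entries in column $k$ of $G$ are fixed nonzero multiples of $\varepsilon^k$. We may therefore fix $\varepsilon$ so small that

$$C(R)=G-F(R)\Sigma^{-1}\in\mathcal C\qquad\text{for all }R\in\mathcal R.$$

Put $Z=G\Sigma R-F(R)$, and let $\Pi$ be the orthogonal projection onto $U_h$. By (3), $\Pi Z\Pi$ is skew-symmetric. Therefore

$$\Phi(R)=\Pi Z\Pi+(I-\Pi)Z\Pi-\Pi Z^{\mathrm t}(I-\Pi)$$

is skew-symmetric, is linear in $R$, and agrees with $Z$ on $U_h$. If $R\in\mathcal R$, $0\ne x\in U_h$ and $Rx=x$, then

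$$\Phi(R)x=G\Sigma x-F(R)x=C(R)\Sigma x.$$

Since $e^{\mathrm t}x=0$, Lemma 3.1 shows that $x\notin W(\Phi(R))$. □

**Theorem 3.3.** *Suppose $V$ is a nonzero subspace of $\mathbb R^n$. The following are equivalent:*

(a) *some matrix in $C_0^f\cap Q_0$ has a quadratic form that is negative definite on $V$;*

(b) *every nonzero vector in $V$ has at least three nonzero coordinates, and they are not all of one sign;*

(c) *$V\cap W(K)=\{0\}$ for some skew-symmetric $K$.*

*When these conditions hold, the matrix in* (a) *can be taken in $P$.*

**Proof.** Copositivity and Theorem 2.1 show that (a) implies (b).

Assume (b), so that $n\ge3$. As $V$ contains no nonzero nonnegative vector, Stiemke's theorem of the alternative gives a positive $w\in V^\perp$. Let $D=\operatorname{diag}(w)$. If $K$ satisfies (c) for $DV$, then $DKD$ does so for $V$. We may thus assume $e\in V^\perp$.

For $i\ne j$ we have $e_i-e_j\notin V$, so the functional $h\mapsto h_i-h_j$ does not vanish identically on $V^\perp$. Hence some $h\in V^\perp$ has distinct coordinates. After relabelling they increase, and $V\subseteq U_h$. Lemma 3.2 with $\mathcal R=\{I\}$ now gives (c).

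Finally, assume (c). Apply Lemma 2.4 with $\mathcal A=\mathbb R^{n\times n}$ and with $S$ the orthogonal projection onto $V^\perp$. This gives (a) with a $P$-matrix. □

**Corollary 3.4.** *For $n\ge3$, the maximum of $\nu$ on $\mathbb R^{n\times n}\cap C_0^f\cap Q_0$ is $n-2$, and a $P$-matrix attains it.*

**Proof.** The space $U_h$ has dimension $n-2$ and satisfies (b). Any subspace of larger dimension contains a nonzero combination of $e_1$ and $e_2$. □

Lemma 2.2 also shows that normality cannot take the place of bisymmetry.

**Example 3.5.** Let $V\subseteq\mathbb R^5$ be the plane spanned by $(\cos(2\pi j/5))_{j=1}^5$ and $(\sin(2\pi j/5))_{j=1}^5$. These vectors are orthogonal and of equal length. Let $A_\theta$ rotate $V$ through the angle $\theta$ and fix $V^\perp$ pointwise. Then $B=A_{\pi/2}$ is PSD and $\ker(B+B^{\mathrm t})=V$.

For $0\ne x\in V$, the points $(x_j,(Bx)_j)$ are the vertices of a regular pentagon centred at the origin. One of them lies in the open negative quadrant, so $x\notin W(B)$. For $\theta$ slightly above $\pi/2$, the matrix $A_\theta$ is therefore an orthogonal, fully copositive $P$-matrix with two eigenvalues in the open left half-plane.

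## 4. Main result

We begin with a sufficient condition that covers both bisymmetric matrices and matrices of order two.

**Theorem 4.1.** *Suppose $A\in\mathbb R^{n\times n}\cap C_0^f\cap Q_0$. Assume that $\bar n$ has a partition such that $a_{ij}=-a_{ji}$ for $i,j$ in different parts, while within each part $a_{ij}=a_{ji}$ for all but at most one pair $\{i,j\}$. Then $A$ is PSD.*

**Proof.** The symmetric part of $A$ is block diagonal. By Theorem 2.1 we may therefore assume that there is one part, that $n\ge3$, and that $a_{ij}=a_{ji}$ unless $\{i,j\}=\{1,2\}$. Let $\gamma=\{3,\dots,n\}$. The principal submatrices on $\gamma\cup\{1\}$ and $\gamma\cup\{2\}$ are symmetric $P_0$-matrices, hence PSD.

Choose a maximal $\alpha\subseteq\gamma$, possibly empty, with $A_{\alpha\alpha}$ nonsingular. Let $B=[\wp_\alpha(A)]_{\bar\alpha\bar\alpha}$, the Schur complement of $A_{\alpha\alpha}$. By maximality, $b_{ii}=0$ for $i\in\gamma\setminus\alpha$. Deleting index 1 or index 2 from $B$ leaves a symmetric PSD matrix, so the rows and columns of $B$ indexed by $\gamma\setminus\alpha$ vanish. The remaining block has order two and is PSD by Theorem 2.1.

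Since $A_{\bar\alpha\alpha}=A_{\alpha\bar\alpha}^{\mathrm t}$, putting $z=x_\alpha+A_{\alpha\alpha}^{-1}A_{\alpha\bar\alpha}x_{\bar\alpha}$ gives

$$x^{\mathrm t}Ax=z^{\mathrm t}A_{\alpha\alpha}z+x_{\bar\alpha}^{\mathrm t}Bx_{\bar\alpha}\ge0.\qquad\square$$

**Example 4.2.** Partition $\bar n$ into $\{1,2\},\{3,4\},\dots$, with one singleton if $n$ is odd. Let $\mathcal M_n$ be the space defined by $a_{ij}+a_{ji}=0$ for $i,j$ in different parts. It contains $I$, is admissible, and has codimension $\binom n2-\lfloor n/2\rfloor=\lfloor(n-1)^2/2\rfloor$.

The lower bound uses the familiar rank reduction argument for symmetric matrices (see [9–11]). We keep track of the size of the matrix it produces.

**Lemma 4.3.** *Suppose $1\le r\le m$, and $\mathcal X$ is a linear subspace of codimension less than $\binom{r+1}2$ in the symmetric matrices of order $m$. Then some $X\in\mathcal X$ satisfies $0\preceq I-X\preceq2^mI$ and $\operatorname{rank}(I-X)<r$.*

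**Proof.** Start with $X=0$. Suppose $I-X=GG^{\mathrm t}$, where $G$ has $k\ge r$ linearly independent columns. The matrices $GYG^{\mathrm t}$ with $Y$ symmetric form a space of dimension $\binom{k+1}2$, so one with $Y\ne0$ lies in $\mathcal X$. Divide $Y$ by an eigenvalue of largest modulus. Then $I-Y$ is singular and $0\preceq I-Y\preceq2I$.

For $X'=X+GYG^{\mathrm t}\in\mathcal X$, the matrix $I-X'=G(I-Y)G^{\mathrm t}$ has rank less than $k$ and satisfies $0\preceq I-X'\preceq2(I-X)$. At most $m$ such steps bring the rank below $r$. □

**Theorem 4.4.** *Suppose $3\le p\le n$. Let $\mathcal A$ be an affine subspace of $\mathbb R^{n\times n}$ that contains a positive definite matrix and has codimension less than $\binom{p-1}2$. Then $\mathcal A$ contains a fully copositive $P$-matrix $A$ with $\nu(A)\ge n-p+1$. In particular, every admissible subspace has codimension at least $\binom{n-1}2$.*

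**Proof.** Let $h=(1,\dots,n)^{\mathrm t}$ and $m=n-2$. Choose $E\in\mathbb R^{n\times m}$ with column space $U_h$ and $E^{\mathrm t}S_0E=I$. For symmetric $X$ of order $m$, put

$$R(X)=EXE^{\mathrm t}S_0,\qquad T(X)=S_0EXE^{\mathrm t}S_0.$$

Take $\Phi$ from Lemma 3.2 for the bounded set $\mathcal R=\{R(X):0\preceq I-X\preceq2^mI\}$, and consider

$$\mathcal X=\{X:\ T(X)\in\mathcal T,\ \ \Phi(R(X))\in\mathcal K\}.$$

This is a linear subspace of the symmetric matrices of order $m$. By (2), its codimension is at most

$$\binom{n+1}2-\dim\mathcal T+\binom n2-\dim\mathcal K=n^2-\dim\mathcal A<\binom{p-1}2.$$

Lemma 4.3 with $r=p-2$ gives $X\in\mathcal X$ with $0\preceq I-X\preceq2^mI$ and $\operatorname{rank}(I-X)\le p-3$.

Let $S=S_0-T(X)\in S_0+\mathcal T$. Every vector has a unique expression $x=Eu+x'$ with $E^{\mathrm t}S_0x'=0$, and then

$$x^{\mathrm t}Sx=u^{\mathrm t}(I-X)u+(x')^{\mathrm t}S_0x'.$$

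So $S$ is PSD, and its kernel is $V=\{Eu:Xu=u\}$. This subspace of $U_h$ has dimension at least $n-p+1$, and $R(X)x=x$ on it. By Lemma 3.2, the matrix $K=\Phi(R(X))\in\mathcal K$ satisfies $V\cap W(K)=\{0\}$. Lemma 2.4 now supplies $A$. The last assertion is the case $p=n$. □

**Corollary 4.5.** *For $3\le p\le n$, let $c(n,p)$ be the least codimension of an affine subspace $\mathcal A\subseteq\mathbb R^{n\times n}$ that contains a positive definite matrix and satisfies $\nu\le n-p$ on $\mathcal A\cap C_0^f\cap Q_0$. Then*

$$\frac{(p-1)(p-2)}2\le c(n,p)\le\left\lfloor\frac{(p-1)^2}2\right\rfloor.$$

**Proof.** The lower bound is Theorem 4.4. For the upper bound, require the leading principal submatrix of order $p$ to lie in $\mathcal M_p$. For $A\in C_0^f\cap Q_0$ that submatrix is then PSD, so $\nu(A)\le n-p$. □

The equations defining symmetry, bisymmetry and $\mathcal M_n$ do not involve the diagonal. For all hypotheses of this type we can find the exact bound. The graph of a symmetric matrix will mean the graph of its nonzero off-diagonal entries.

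**Lemma 4.6.** *Suppose $S$ is symmetric, its graph is connected, and $s_{ij}>0$ for some $i\ne j$. There is a nonempty open set $\Omega$ of vectors, with no zero coordinate and with $x_i>0>x_j$, such that each $x\in\Omega$ spans the kernel of a PSD matrix agreeing with $S$ off the diagonal.*

**Proof.** Let $\gamma$ consist of the indices other than $i$. If $x$ has no zero coordinate, there is a unique matrix $S(x)$ that agrees with $S$ off the diagonal and annihilates $x$. It depends continuously on $x$. If $S(x)_{\gamma\gamma}$ is positive definite, then $S(x)$ is PSD with kernel $\mathbb Rx$. It suffices to find one such $x$ with $x_i>0>x_j$.

Let $M(d)$ be $S_{\gamma\gamma}$ with its diagonal replaced by $d$, and put

$$x_i=1,\qquad x_\gamma=-M(d)^{-1}S_{\gamma i}.$$

When all entries of $d$ equal a large number $\lambda$, the matrix $M(d)$ is positive definite and $x_j=-s_{ij}/\lambda+O(\lambda^{-2})<0$. Both properties persist on an open set of vectors $d$.

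Each $x_k$ with $k\in\gamma$ is a rational function of $d$, and we claim that it is not identically zero. Let $\theta$ list, in order, the vertices after $i$ on a shortest path from $i$ to $k$. Fix $d_\theta$ large and let the other entries of $d$ tend to infinity. Then $x_\theta\to-(M(d)_{\theta\theta})^{-1}S_{\theta i}$. Here $M(d)_{\theta\theta}$ is tridiagonal with no zero on its subdiagonal, and $S_{\theta i}$ is a nonzero multiple of the first unit vector. By Cramer's rule the last coordinate of the limit is nonzero, which proves the claim.

Thus some $d$ in our open set gives an $x$ with no zero coordinate. For this $x$ we have $S(x)_{\gamma\gamma}=M(d)$. □

The next lemma is a standard fact about locally dependent linear maps.

**Lemma 4.7.** *Suppose $K\ne0$ is skew-symmetric, and $Kx$ and $K'x$ are linearly dependent for all $x$ in a nonempty open set. Then $K'$ is a multiple of $K$.*

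**Proof.** Dependence is expressed by polynomial equations, so it holds for all $x$. Write $K'x=\lambda(x)Kx$ when $Kx\ne0$. If $Kx$ and $Kz$ are independent, then $\lambda(x)=\lambda(x+z)=\lambda(z)$. If they are nonzero and dependent, compare both with a third vector, which is possible because $\operatorname{rank}K\ge2$. So $\lambda$ is constant off $\ker K$, and $K'=\lambda K$. □

**Theorem 4.8.** *Suppose $\mathcal A=A_0+\mathcal L$ is admissible and $\mathcal L$ contains all diagonal matrices. Then $\mathcal A$ has codimension at least $\lfloor(n-1)^2/2\rfloor$. For even $n$, equality holds only when $\mathcal A=\mathcal M_n$ after a relabelling of the indices.*

**Proof.** Form a graph on $\bar n$ by joining distinct indices $i$ and $j$ if $s_{ij}\neq0$ for some $S\in S_0+\mathcal T$. For a connected component $\beta$, let $\mathcal T_\beta$ and $\mathcal K_\beta$ be the spaces of principal submatrices on $\beta$ of members of $\mathcal T$ and $\mathcal K$. We claim that

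$$\dim\mathcal T_\beta+\dim\mathcal K_\beta\le\binom{|\beta|+1}2+1. \tag{4}$$

This is clear if $\dim\mathcal K_\beta\le1$, so assume $\dim\mathcal K_\beta\ge2$. Let $\rho$ be the set of $k\in\beta$ such that row $k$ is nonzero in some member of $\mathcal K_\beta$. Then $\dim\mathcal K_\beta\le\binom{|\rho|}2$. To prove (4), it is enough to show that $t_{ij}=0$ for all $T\in\mathcal T$ and all distinct $i,j\in\rho$.

Suppose this fails for some $i,j$. Then $s_{ij}$ is a nonconstant affine function on $S_0+\mathcal T$. So we can choose $S\in S_0+\mathcal T$ with $s_{ij}>0$ and with a nonzero entry on every edge of the graph. Apply Lemma 4.6 to $S_{\beta\beta}$, and make the other diagonal blocks positive definite by increasing their diagonals. Each $x\in\Omega$, extended by zeros, then spans the kernel of a PSD member of $S_0+\mathcal T$.

For $k\in\rho$, consider the functional $\phi_k(K)=(Kx)_k$ on $\mathcal K_\beta$. After removing finitely many proper subspaces from $\Omega$, we may assume that all these functionals are nonzero.

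Let $k,l\in\rho$ with $x_k>0>x_l$. If $\phi_k$ and $\phi_l$ were independent, some $K\in\mathcal K$ would satisfy $(Kx)_k>0>(Kx)_l$. Then neither $x$ nor $-x$ would lie in $W(K)$, and Lemma 2.4 would contradict admissibility. So $\phi_k$ and $\phi_l$ are proportional.

Both signs occur in $x_\rho$, so all the $\phi_k$ with $k\in\rho$ are proportional. Hence $\{Kx:K\in\mathcal K_\beta\}$ has dimension one for every $x\in\Omega$. Lemma 4.7 gives $\dim\mathcal K_\beta=1$, a contradiction. This proves (4).

When $|\beta|=1$, the left side of (4) equals 1, so the final term $+1$ is not needed. Let $g$ be the number of components with at least two elements. The entries joining different components contribute nothing to $\dim\mathcal T$ and at most $\binom n2-\sum_\beta\binom{|\beta|}2$ to $\dim\mathcal K$. By (2) and (4),

$$\dim\mathcal A\le\binom n2+n+g\le\binom{n+1}2+\left\lfloor\frac n2\right\rfloor,$$

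which is the stated bound. If $n$ is even and equality holds, every component has two elements. After relabelling, $\mathcal A\subseteq\mathcal M_n$, and the two spaces have the same dimension. □

The same bound holds for equations in the entries of $A+A^{\mathrm t}$, which may now involve the diagonal.

**Theorem 4.9.** *Suppose $\mathcal A=A_0+\mathcal L$ is admissible and $\mathcal L$ contains all skew-symmetric matrices. Then $\mathcal A$ has codimension at least $\lfloor(n-1)^2/2\rfloor$.*

**Proof.** By (2) we must show that $\dim\mathcal T\le n+\lfloor n/2\rfloor$. For a positive vector $w$ and $i\ne j$, put $u_{ij}=e_i/w_i-e_j/w_j$. For distinct $i,j,k$, the number $u_{ij}^{\mathrm t}S_0u_{ik}$ is a polynomial in $w_1^{-1},\dots,w_n^{-1}$ in which $w_i^{-2}$ has a positive coefficient. Choose $w$ so that none of these numbers vanishes. Let

$$\mathcal T'=\{T\in\mathcal T:\ TS_0^{-1}w=0\}.$$

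As $\dim\mathcal T\le n+\dim\mathcal T'$, it suffices to prove $\dim\mathcal T'\le\lfloor n/2\rfloor$. We may assume $\mathcal T'\ne\{0\}$.

Let $0\ne T\in\mathcal T'$. The matrix $S_0^{-1}T$ is self-adjoint for the inner product defined by $S_0$. Let $\lambda\neq0$ be an eigenvalue of largest modulus. Then $S_0-T/\lambda$ is PSD, and its kernel $V$ is the corresponding eigenspace. Since $(S_0-T/\lambda)S_0^{-1}w=w$, we have $V\subseteq w^\perp$, so every nonzero vector of $V$ has coordinates of both signs. By Lemma 2.4 and admissibility, $V$ violates condition (c) of Theorem 3.3, hence also (b). Therefore $V$ contains some $u_{ij}$.

For each pair $\{i,j\}$, the matrices $T\in\mathcal T'$ for which $u_{ij}$ is an eigenvector of $S_0^{-1}T$ form a subspace. Let $J$ be the set of pairs for which this subspace is all of $\mathcal T'$. For these pairs the eigenvalue is a linear functional $\lambda_{ij}(T)$. By the previous paragraph, $J$ is nonempty and, for all $T$ outside finitely many proper subspaces, the spectral radius of $S_0^{-1}T$ equals

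$$\max_{\{i,j\}\in J}|\lambda_{ij}(T)|.$$

By continuity this holds throughout $\mathcal T'$. The functionals $\lambda_{ij}$ thus vanish together only at $T=0$, so at least $\dim\mathcal T'$ of them are distinct.

Vectors $u_{ij}$ belonging to distinct functionals are orthogonal with respect to $S_0$. By the choice of $w$, their pairs are disjoint. There are at most $\lfloor n/2\rfloor$ disjoint pairs in $\bar n$. □

The space $\mathcal M_n$ satisfies the hypotheses of Theorems 4.8 and 4.9, so both bounds are attained for every $n$. For arbitrary admissible subspaces we have shown that the least codimension lies between $\binom{n-1}2$ and $\lfloor(n-1)^2/2\rfloor$. We expect the larger value to be correct, but have not proved this.

## References

[1] R.W. Cottle, J.S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

[2] G.S.R. Murthy, T. Parthasarathy, Some properties of fully semimonotone $Q_0$-matrices, SIAM Journal on Matrix Analysis and Applications 16 (1995) 1268–1286.

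[3] G.S.R. Murthy, T. Parthasarathy, Fully copositive matrices, Mathematical Programming 82 (1998) 401–411.

[4] A proof of Stone's conjecture on fully semimonotone matrices, preprint, arXiv:2612.48030.

[5] S.R. Mohan, S.K. Neogy, A.K. Das, On the classes of fully copositive and fully semimonotone matrices, Linear Algebra and its Applications 323 (2001) 87–97.

[6] J. Li, A note on Murthy's conjecture, Demonstratio Mathematica 40 (4) (2007).

[7] M. Fiedler, V. Pták, On matrices with non-positive off-diagonal elements and positive principal minors, Czechoslovak Mathematical Journal 12 (1962) 382–400.

[8] V. Klee, G.J. Minty, How good is the simplex algorithm?, in: O. Shisha (Ed.), Inequalities III, Academic Press, 1972, pp. 159–175.

[9] S. Friedland, R. Loewy, Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue, Pacific Journal of Mathematics 62 (1976) 389–399.

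[10] A.I. Barvinok, Problems of distance geometry and convex properties of quadratic maps, Discrete and Computational Geometry 13 (1995) 189–202.

[11] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Mathematics of Operations Research 23 (1998) 339–358.
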